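\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Cov{{\bf Cov}}
\def\Var{{\bf Var}}
\def\Ib{{\mathbb I}}
\def\Tc{{\cal T}}
\def\Rc{{\cal R}}
\def\Gc{{\cal G}}
\def\e{\varepsilon}
\def\l{\lambda}
\def\t{\theta}
\def\sgn{{\rm sign}}
\def\n{\noindent}
\def\done{\ $\square$\medskip}

\begin{document}

\title{On minimax efficiency of multivariate versions of Spearman's rho under total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence of $m$ continuous variables is tested against all alternatives that have a multivariate totally positive (MTP$_2$) density and lie at total variation distance at least $\e$ from independence. For fixed error probabilities, all $m\ge2$ and all $\e$ below an absolute constant, the minimax sample size is shown to be of exact order $m^2/(\e^2\log^4m)$. The lower bound holds for every test, even with known margins, and is attained by a randomized rank test. The worst-case sample sizes of three multivariate Spearman tests are found, with exact constants, as $\e\to0$ for fixed $m$. In this limit their minimax efficiency is of order $\log^{-4}m$ for the average pairwise statistic and of order $m^2(3/4)^m\log^{-4}m$ for the two product statistics.
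\end{abstract}

\section{Introduction}

Tests of independence are often compared by their Pitman efficiency along a specified family of alternatives. In practice one may know that the dependence is positive without knowing its form. It is then natural to ask how well a given test, or any test, can do against all such alternatives at once.

Let $X_1,\ldots,X_n$ be a sample from a continuous $m$-variate law, $m\ge2$, and let $R_{ij}$ be the rank of the $i$th observation in the $j$th coordinate. Up to increasing affine transformations, the three usual multivariate versions of Spearman's rho are
\begin{gather*}
S=\frac1n\sum_{i=1}^n\prod_{j=1}^m\frac{2(n+1-R_{ij})}{n+1}-1,\qquad
W=\frac1n\sum_{i=1}^n\prod_{j=1}^m\frac{2R_{ij}}{n+1}-1,\\
V=\frac1n\sum_{i=1}^n\sum_{j<j'}\Big(\frac{2R_{ij}}{n+1}-1\Big)\Big(\frac{2R_{ij'}}{n+1}-1\Big).
\end{gather*}
Their Pitman efficiencies are studied in \cite{joe}, \cite{quessy}, \cite{step}. Nazarov and Stepanova \cite{ns} consider the distribution functions $\prod x_j+\t\Omega_m(x)$ with $\Omega_m\ge0$. They prove that $S$ is Pitman optimal for a single dependence function $\Omega_m$, up to a factor. The corresponding results for $W$ and $V$ are in \cite{step}.

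In this paper we determine how far such optimality can be made uniform in the alternative. Over the whole model of \cite{ns} no uniform statement is possible (see Example 2). We therefore take the alternatives to be MTP$_2$, a standard nonparametric class of positively dependent laws \cite{kr}. Fix the error probabilities, and let $n^*(m,\e)$ be the least sample size with which some test detects every MTP$_2$ law at total variation distance at least $\e$ from independence. Our main result is
\begin{equation}\label{main}
n^*(m,\e)\asymp\frac{m^2}{\e^2\log^4m},\qquad m\ge2,\quad0<\e\le\e_0,
\end{equation}
where $\e_0$ is an absolute constant. We also compute the worst-case sample sizes of $S$, $W$ and $V$ as $\e\to0$. In this limit none of the three has the optimal order in $m$. The test based on $V$ can be improved by a factor of order $\log^4m$, and by no more. The tests based on $S$ and $W$ lose a factor exponential in $m$. We do not optimize the constants in (\ref{main}), and the gain over $V$ is a statement about large $m$.

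Without structural assumptions, testing independence in total variation takes exponentially many observations even for binary variables \cite{adk}. The closest earlier results known to us concern two other problems. Rubinfeld and Servedio \cite{rs} test uniformity of a monotone law on $\{0,1\}^m$ and show that the sample size is linear in $m$ up to logarithmic factors; see \cite{acs} for the continuous cube. Daskalakis, Dikkala and Kamath \cite{ddk} give polynomial bounds for testing independence in ferromagnetic Ising models. These form a parametric subclass of the binary MTP$_2$ laws, and the separation there is in symmetrized Kullback--Leibler divergence. We are not aware of an earlier determination of the order of $n^*(m,\e)$.

The upper bound in (\ref{main}) rests on an inequality that gains two logarithms over the plain sum of rank correlations. It belongs to the theory of influences \cite{kkl}, \cite{tal}, in which squared logarithms are known to occur at second order for Boolean functions \cite{tanguy}. The lower bound uses random subcubes, as in \cite{rs}. In the MTP$_2$ setting their effect has to be capped, and for this we adapt the matroid construction of Balcan and Harvey \cite{bh}.

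Section 2 describes the model and Section 3 contains the inequalities. Sections 4.1 and 4.2 give the optimal test and the least favourable alternatives, which together prove (\ref{main}), stated as Theorem 1. The Spearman tests are treated in Theorem 2 of Section 4.3. Examples are given in Section 4.4.

\section{Multivariate model}

\subsection{Definition of the model}

Let $I=[0,1]$ and let $\l$ denote Lebesgue measure on a unit cube of any dimension. A density $f$ is {\it MTP$_2$} if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. For a law $P$ we write $P_j$, $P_J$ and $P_{-j}$ for the laws of the $j$th coordinate, of the coordinates in $J$, and of all coordinates but the $j$th. Put $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and
$$d(P)=\|P-P_1\otimes\cdots\otimes P_m\|,\qquad b(P)=\max_i\|P-P_i\otimes P_{-i}\|.$$
Let $\Tc_m$ be the class of laws on $I^m$ with uniform margins and an MTP$_2$ density, and let $\Tc_m(\e)=\{P\in\Tc_m:d(P)\ge\e\}$. The distribution function of $P\in\Tc_m$ is at least $\prod x_j$, as in \cite{ns}. Unlike \cite{ns}, we do not require the $(m-1)$-variate margins to coincide. A simple member of $\Tc_m$, with $d(P)=\e<1/2$, has the density
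\begin{equation}\label{pair}
1+2\e\,\sgn(x_1-1/2)\,\sgn(x_2-1/2).
\end{equation}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. We test
$$H_0:P=\l\qquad\mbox{against}\qquad H_1:P\in\Tc_m(\e).$$
Let $n^*(m,\e)$ be the least $n$ for which some test, possibly randomized, has level $\alpha$ and power at least $1-\beta$ throughout $\Tc_m(\e)$. For $T=S,W,V$, let $n_T(m,\e)$ be the least sample size from which on the size-$\alpha$ test rejecting for large $T$ has this property. For rank tests the assumption of uniform margins is no restriction.

Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute, except in the choice of sample sizes, where they may depend on $\alpha$ and $\beta$. ``Increasing'' means nondecreasing in each coordinate.

\subsection{Properties of the model}

We use the following facts from \cite{kr}. The MTP$_2$ property is preserved by taking marginal and conditional laws, by restriction to a product set, by strictly increasing changes of the coordinates, and by composition with TP$_2$ kernels, in particular by grouping values into intervals. An MTP$_2$ vector is {\it associated}: its increasing functions are nonnegatively correlated. Conditional expectations of increasing functions are increasing in the conditioning variables. Finally, let $P^x$ be the law of the other coordinates given $X_i=x$. Then $dP^{x'}/dP^x$ is increasing for $x<x'$.

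Kendall's and Spearman's coefficients of the pair $(i,j)$ satisfy $0\le\tau_{ij}\le\rho_{ij}$ under MTP$_2$ \cite{cg}.

Call an MTP$_2$ law on a cube {\it regular} if its density is bounded away from zero and infinity. Regular laws are dense in $\Tc_m$ in total variation. Indeed, average the density over the cells of a fine grid. Then let the cell index of each coordinate perform a continuous-time symmetric nearest-neighbour walk for a short time; its transition matrix is positive, doubly stochastic and TP$_2$. Powers of tests, $d(P)$ and the rank correlations are continuous in total variation, so it suffices to prove our bounds for regular laws.

\section{Basic inequalities}

In this section $P$ is a regular MTP$_2$ law and $X=(X_1,\ldots,X_m)\sim P$. The first lemma is auxiliary. It uses the duplication of variables familiar from correlation inequalities.

\medskip
\n\textbf{Lemma 1.} \textsl{Fix $i$ and $x<x'$. Let $Z\sim P^x$ and $Z'\sim P^{x'}$ be independent, and put $t_j(x,x')=t_j(x',x)=\E\,\sgn(Z'_j-Z_j)$. Then $\|P^x-P^{x'}\|\le\sum_{j\ne i}t_j(x,x')$.}

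\medskip
\n\textbf{Proof.} Let $p,p'$ be the two densities. Condition on $Z\wedge Z'$ and $Z\vee Z'$. The signs $\sigma_j=\sgn(Z_j'-Z_j)$ then have the law $\pi(\sigma)\propto p'(z_\sigma)p(z_{-\sigma})$, where $z_\sigma$ takes the larger value in those coordinates where $\sigma_j=1$. This law is MTP$_2$, and $\pi(-\sigma)/\pi(\sigma)$ is decreasing because $p'/p$ is increasing. By association, $-\sigma$ is stochastically smaller than $\sigma$. A monotone coupling shows that the laws of $\sigma$ and $-\sigma$ are at distance at most $\sum_j\E_\pi\sigma_j$. Replacing $\sigma$ by $-\sigma$ interchanges $Z$ and $Z'$, so averaging over the condition gives the claim. \done

Integrating over $x,x'$, and applying the result to the laws of $(X_1,\ldots,X_i)$ in turn, we get
\begin{equation}\label{tau}
\|P-P_i\otimes P_{-i}\|\le\sum_{j\ne i}\tau_{ij},\qquad d(P)\le\sum_{i<j}\tau_{ij}.
\end{equation}

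The next two lemmas each supply one logarithm. Put
$$H(u)=-u\log u-(1-u)\log(1-u),\qquad\Lambda(u)=\log\frac u{1-u}.$$
Lemma 2 is an isoperimetric inequality. The passage from product measures to monotone measures is in the spirit of \cite{gg}, and the role of the entropy $H$ for continuous variables is known from \cite{keller}.

\medskip
\n\textbf{Lemma 2.} \textsl{Let $Z$ have a regular MTP$_2$ law $\nu$, and let $U_j$ be $Z_j$ transformed by its marginal distribution function. For every increasing set $A$,}
$$H(\nu(A))\le\sum_j\Cov(\Ib_A,\Lambda(U_j)).$$

\n\textbf{Proof.} We may assume $Z=U$. The variable $M_j=\nu(A\,|\,Z_{\le j})$ is an increasing function of $Z_{\le j}$. Let $\xi$ be uniform and independent of $Z$. The indicators of $A$ and of $\{M_j>\xi\}$ have the same conditional law given $Z_{\le j}$. So they have the same mutual information with $Z_j$ given $Z_{<j}$, and conditioning on $\xi$ as well can only increase the latter. The chain rule gives
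\begin{equation}\label{chain}
H(\nu(A))\le\sum_j\int_0^1\E H\big(\nu(M_j>u\,|\,Z_{<j})\big)\,du.
\end{equation}
Fix $j$ and $u$. Up to a null set, $B=\{M_j>u\}$ equals $\{Z_j>\zeta\}$, where $\zeta\in I$ is a decreasing function of $Z_{<j}$. By Gibbs' inequality,
$$\E H(\nu(B\,|\,Z_{<j}))\le-\E\,\Ib_B\log(1-\zeta)-\E\,\Ib_{B^c}\log\zeta.$$
The function $\phi(y,v)=\nu(1-\zeta>v\,|\,1-Z_j=y)$ decreases in $y$. Hence, for $0<s<1$,
$$\nu\big(1-Z_j<s(1-\zeta)\big)=\int_0^s\phi(y,y/s)\,dy\ge\int_0^s\phi(y/s,y/s)\,dy=s\,\nu(B).$$
Integration against $ds/s$ yields $\E\,\Ib_B\log\frac{1-\zeta}{1-Z_j}\ge\nu(B)$, that is,
$$-\E\,\Ib_B\log(1-\zeta)\le\Cov(\Ib_B,-\log(1-Z_j)).$$
By symmetry, $-\E\,\Ib_{B^c}\log\zeta\le\Cov(\Ib_B,\log Z_j)$. Thus the $j$th term of (\ref{chain}) is at most $\Cov(M_j,\Lambda(Z_j))=\Cov(\Ib_A,\Lambda(Z_j))$. \done

Let $g$ be bounded and increasing with $\E_\nu g=0$, and put $\kappa=\sum_j\Cov(g,\Lambda(U_j))$. Lemma 2 gives $\int H(\nu(g>u))\,du\le\kappa$. Since $H(p)\ge2p(1-p)$ and $H(p)=H(1-p)\ge p\log(1/p)$, it follows that
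\begin{equation}\label{iso}
\E_\nu|g|\le\kappa,\qquad \E_\nu\big[|g|;\,|g|>2\eta\big]\le\frac{2\kappa}{\log(1/\delta)}\quad\mbox{if }\ \nu(|g|>\eta)\le\delta<1.
\end{equation}

Lemma 3 is an $L_1$ variant of Talagrand's inequality \cite{tal}. It is obtained from the usual hypercontractive argument (see \cite{cel}) by truncation.

\medskip
\n\textbf{Lemma 3.} \textsl{Let $F>0$ be a function on a discrete cube with the uniform measure, and let $F^e$ be $F$ with the bit $e$ flipped. Suppose that each of the sets $E_e=\{|\log F-\log F^e|>\eta\}$ has measure at most $\delta\le1/2$. Then for every $s>0$}
$$\E|F-\E F|\le2s\,\E F+\frac C{\log(1/\delta)}\sum_e\E\big[|F-F^e|;E_e\big]+\frac{C\eta}s\sum_e\E|F-F^e|.$$

\n\textbf{Proof.} Let $N_t$ multiply the Walsh coefficients of degree $l$ by $e^{-tl}$. For any function $G$,
$$\Var\,G=\frac12\sum_e\int_0^\infty\|N_t(G-G^e)\|_2^2\,dt.$$
Write $G-G^e=u_e+v_e$, where $u_e$ is supported on $E_e$ and $v_e$ on its complement. Both parts are odd in the bit $e$, so $N_t$ contracts them at least by the factor $e^{-t}$. The Bonami--Beckner inequality $\|N_tu\|_2\le\|u\|_{1+e^{-2t}}$ and H\"older's inequality give $\|N_tu_e\|_2^2\le\delta^{\tanh t}\|u_e\|_2^2$. Using this for $t\le1$ and the contraction afterwards, we obtain
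\begin{equation}\label{var}
\Var\,G\le C\sum_e\Big(\frac{\|u_e\|_2^2}{\log(1/\delta)}+\|v_e\|_2^2\Big).
\end{equation}
Apply (\ref{var}) to $G_a=\min\{(\log F-a)_+,s\}$ and integrate against $e^ada$ over the real line. We have $|G_a-G_a^e|\le s$ everywhere, $|G_a-G_a^e|\le\eta$ off $E_e$, and $\int|G_a-G_a^e|e^ada\le s|F-F^e|$. On the other hand, $\Var\,G_a\ge s^2\P(F\le e^a)\P(F\ge e^{a+s})$. With $F'$ an independent copy of $F$, this gives
$$\int\Var\,G_a\,e^ada\ge s^2\,\E(e^{-s}F-F')_+\ge s^2\Big(\frac12\E|F-\E F|-s\,\E F\Big).$$
Division by $s^2$ completes the proof. \done

We now introduce the scores. Let $k\ge1$, $K=2^k$, and
$$h(u)=\sum_{l=1}^kl\,\big\{\Ib(u>1-2^{-l})-\Ib(u\le2^{-l})\big\}.$$
Let $G_j$ be any distribution function within $1/(4K)$, in the uniform norm, of that of $X_j$. Put
$$h_j=h\circ G_j,\qquad c_{ij}=\Cov(h_i(X_i),h_j(X_j))\ge0,\qquad\Rc=\sum_{i\ne j}c_{ij}.$$
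Each indicator of level $l$ in $h_j$ has probability between $\frac342^{-l}$ and $\frac542^{-l}$. Hence $\E h_j^4(X_j)\le C$. Also $|h_j|\le k^2$.

\medskip
\n\textbf{Lemma 4.} \textsl{For every regular MTP$_2$ law $P$ we have $\tau_{ij}\le Cc_{ij}$ and}
\begin{equation}\label{key}
d(P)\le C\big(k^{-2}\Rc+k^2K^2\,b(P)\big).
\end{equation}

\n\textbf{Proof.} We may assume that the margins are uniform. Let $U$ be uniform on $I$ and $t_*=\min(t,1-t)$.

{\it Step 1: comparison of scores.} Call $\Cov(\Ib(U>t),a(U))$ the {\it profile} of a function $a$. For increasing $\gamma$, the covariance $\Cov(\gamma(U),a(U))$ is the integral of this profile against $d\gamma(t)$. For each level $l$ with $2^{-l}\ge t_*$, one of the two indicators contributes at least $\frac9{32}l\,t_*$ to the profile of $h_j$. All other contributions are nonnegative. So the profile of $h_j$ is at least $c\,w(t)$, where
$$w(t)=t_*\log^2\min(K,1/t_*)\ge c\,k^2\min(t_*,1/K).$$
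Suppose that two increasing functions $a,a'$ have profiles at most $Cw$. Conditional expectations of increasing functions are increasing, so we can replace $a$ by $h_i$ and then $a'$ by $h_j$. This gives
\begin{equation}\label{comp}
\Cov(a(X_i),a'(X_j))\le Cc_{ij}.
\end{equation}
The profile condition holds for the identity, for $h_j$, for every indicator $\Ib(u>y)$, and for $k^2\Ib(u>y)$ when $y_*\le1/K$. It also holds for the function $\bar\Lambda$ obtained by averaging $\Lambda$ over $K$ equal cells of $I$. Indeed, the profile of $\Lambda$ is $H$, and that of $\bar\Lambda$ is the linear interpolant of $H$. In particular, $\tau_{ij}\le\rho_{ij}\le Cc_{ij}$.

Write $b=b(P)$. We may assume $0<b\le K^{-2}/16$, since otherwise (\ref{key}) is trivial.

{\it Step 2: discretization.} Let $X_i'$ be uniform on the cell containing $X_i$, independently for different $i$, and let $Q$ be the law of $X'$. Changing the coordinates one at a time and using Lemma 1, we get
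$$\|P-Q\|\le\sum_{i\ne j}\E\,t_j(X_i,X_i').$$
We show that each term is at most $Cc_{ij}/k^2$. Call $x$ {\it good} if $|\P(X_j\le y\,|\,X_i=x)-y|\le1/8$ for all $y$. Put $\mu(x)=\E(X_j\,|\,X_i=x)$.

Let $x<x'$ be good. Write the two conditional laws of $X_j$ as $(1-g)\nu$ and $(1+g)\nu$, where $\nu$ is their average and $g$ is increasing. For independent $Y,Y'\sim\nu$,
$$t_j(x,x')=\E|g(Y)-g(Y')|,\qquad\mu(x')-\mu(x)=\E|g(Y)-g(Y')|\,|Y-Y'|.$$
Both expressions are additive over the level sets of $g$. For $g=\Ib(y>a)$, the ratio of the second to the first is
$$\E(Y\,|\,Y>a)-\E(Y\,|\,Y\le a)\ge\E|Y-a|\ge1/4-1/8.$$
Thus $t_j(x,x')\le8(\mu(x')-\mu(x))$. A point $t$ separates $X_i$ from $X_i'$ with probability at most $2\min(t_*,1/K)$. Therefore
$$\E|\mu(X_i)-\mu(X_i')|\le\frac C{k^2}\int w\,d\mu\le\frac C{k^2}\Cov(h_i(X_i),X_j)\le\frac{Cc_{ij}}{k^2}.$$
The points $x$ with $\P(X_j\le y\,|\,X_i=x)<y-1/8$ for some $y$ form an interval ending at 1. If $a$ is less than its length, then $\Cov(\Ib(X_i>1-a),\Ib(X_j>y))\ge a/8$ for some $y$. This covariance is at most $b$, so $a\le1/K$. Now (\ref{comp}) gives $a\le Cc_{ij}/k^2$. The remaining bad points form an interval at 0, which is treated in the same way. Since $t_j\le1$, we conclude that $\|P-Q\|\le C\Rc/k^2$.

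{\it Step 3: the discretized law.} The law $Q$ is regular MTP$_2$ and has uniform margins, and $b(Q)\le b$. Its density $q$ is a function of $mk$ binary digits. We shall apply Lemma 3 to $F=1+q$.

Fix $i$ and two cells $x<x'$ of the $i$th coordinate. The conditional law $Q^x$ has the density $q(x,\cdot)$, and $\|Q^x-Q_{-i}\|\le Kb$. So its marginal densities lie in $[1/2,2]$. The same is true of $\nu=(Q^x+Q^{x'})/2$. This law is MTP$_2$, being a marginal of $Q$ restricted to the two cells. Put $\eta=2K^2b\le1/8$ and
$$g=\frac{q(x',\cdot)-q(x,\cdot)}{q(x',\cdot)+q(x,\cdot)}.$$
Then $g$ is increasing, $\E_\nu g=0$, and $\E_\nu|g|=\|Q^x-Q^{x'}\|\le\eta/K$. Hence (\ref{iso}) applies with $\delta=1/K$. If $\Psi$ is a marginal distribution function of $\nu$, then $8\Lambda-\Lambda\circ\Psi$ is increasing. By association,
$$\kappa\le8\sum_{j\ne i}\Cov_\nu(g,\Lambda(Z_j))=4\big(\Gamma_i(x')-\Gamma_i(x)\big),\qquad\Gamma_i(x)=\sum_{j\ne i}\E_{Q^x}\Lambda(Z_j).$$
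Let $E=\{|\log F(x',\cdot)-\log F(x,\cdot)|>8\eta\}$. On $E$ we have $|g|>\tanh4\eta\ge2\eta$ and $|q(x',\cdot)-q(x,\cdot)|>8\eta$. Since $|q(x',\cdot)-q(x,\cdot)|\,d\l=2|g|\,d\nu$, we obtain $\l(E)\le1/K$ and
$$\int|F(x',\cdot)-F(x,\cdot)|\,d\l\le2\kappa,\qquad\int_E|F(x',\cdot)-F(x,\cdot)|\,d\l\le\frac{4\kappa}{\log K}.$$
Flipping the $l$th digit of $U$ moves it across $t$ with probability at most $2\min(2^{-l},t_*)$. The sum of these bounds over $l$ is at most $CH(t)$. Therefore the sum over all $mk$ digits of the average of $\kappa$ is at most
$$C\sum_i\int H\,d\Gamma_i=C\sum_{i\ne j}\Cov_P(\bar\Lambda(X_i),\bar\Lambda(X_j))\le C\Rc.$$
Lemma 3, with $8\eta$ in place of $\eta$, $\delta=1/K$ and $s=k^2\eta$, now gives $\|Q-\l\|\le C(k^2\eta+\Rc/k^2)$. Together with Step 2 this proves (\ref{key}). \done

\section{Asymptotic efficiency}

\subsection{An optimal rank test}

By Lemma 4, a distant alternative has either a large $\Rc$ or one coordinate that depends unusually strongly on the others. The test below looks for both. It also includes a truncated statistic, because $\Rc$ may be carried by events too rare to be observed.

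\medskip
\n\textbf{Lemma 5.} \textsl{For all $m\ge2$ and $0<\e\le1$, there is a randomized rank test of level $\alpha$ that uses at most $Cm^2/(\e^2\log^4m)$ observations and has power at least $1-\beta$ on $\Tc_m(\e)$.}

\medskip
\n\textbf{Proof.} By Section 2.2, after halving $\e$ we may consider regular alternatives only. For bounded $m$, split the sample into pairs $X,X'$ and average $\sum_{i<j}\sgn(X_i-X_i')\,\sgn(X_j-X_j')$. This variable is bounded. Its mean is zero under $H_0$ and at least $\e$ under $H_1$, by (\ref{tau}), so Chebyshev's inequality suffices.

From now on $m$ is large, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $\e$ and $P$. Put
$$k=\Big\lfloor\frac{\log_2m}{20}\Big\rfloor,\quad t=\lceil m^{1/10}\rceil,\quad\gamma=m^{-1/40},\quad N=\Big\lceil\frac{Am^2}{\e^2k^4}\Big\rceil,$$
where $A\ge1$ is a large constant. Take $3N$ observations, and let $G_j$ be the empirical distribution functions of the first $N$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-o(1)$ all of them are within $1/(8K)$ of the true margins. We condition on such a first subsample.

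Split the other observations into $N$ pairs $X,X'$. For each pair put
$$D_j=h_j(X_j)-h_j(X'_j),\qquad\Sigma=\sum_jD_j.$$
The $D_j$ are associated and centred, with $|D_j|\le2k^2$, $\E D_j^4\le C$ and $\Cov(D_i,D_j)=2c_{ij}$ for $i\ne j$. For each pair, draw also $t$ independent uniform indices from $\{1,\ldots,m\}$. Let $J$ be the set of these indices and $\bar D$ the average of the $t$ corresponding values $D_j$. Define
$$Y_i=D_i\sum_{j\ne i}D_j,\qquad Y=\sum_{i\ne j}D_iD_j,\qquad Y^*=\Ib(|\bar D|\le\gamma)\sum_{i\ne j;\ i,j\notin J}D_iD_j,$$
and let $\bar Y_i,\bar Y,\bar Y^*$ be their averages over the pairs. Reject $H_0$ if
$$\max_i\bar Y_i>\e m^{-1/4},\quad\mbox{or}\quad\bar Y>\e k^9,\quad\mbox{or}\quad\bar Y^*>c_1\e k^2,$$
where $c_1$ is a small absolute constant. The test uses the data only through the ranks.

{\it Level.} Under $H_0$, both $Y$ and $Y^*$ have mean zero and variance at most $Cm^2$. Hoeffding's inequality, applied conditionally on the values of $D_i$, gives $\P(\bar Y_i>\e m^{-1/4})\le\exp(-m^{1/2}/(32k^{12}))$. So the level is at most $C/(Ac_1^2)+o(1)$.

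{\it A moment bound.} We use Newman's argument \cite{newman}. Let $\xi,\xi'$ be bounded and associated, and let $\xi''$ be an independent copy of $\xi'$. For convex $\chi\in C^2$, Hoeffding's covariance identity gives
$$\E\chi(\xi+\xi')-\E\chi(\xi+\xi'')\le\sup\chi''\cdot\Cov(\xi,\xi').$$
Take $\chi$ with $\chi(0)=\chi'(0)=0$ and $\chi''(s)=12\min(s^2,B^2)$, and replace the $D_j$ by independent copies one at a time. We obtain
\begin{equation}\label{fourth}
\E\big[\Sigma^4;\,|\Sigma|\le B\big]\le Cm^2+12B^2\Rc.
\end{equation}
Note also that $\E(\sum D_j^2)^2\le Cm^2$.

{\it Power.} Put $r=\max_i\sum_{j\ne i}c_{ij}$, so that $\Rc\le mr$. There are three cases.

If $r\ge\e m^{-1/4}$, then for the maximizing $i$ we have $\E Y_i=2r$ and $\E Y_i^2\le Ck^4m(1+r)$. By Chebyshev's inequality, the first rule rejects with probability $1-o(1)$.

If $\Rc\ge\e k^9$, then $\E Y=2\Rc$, and (\ref{fourth}) with $B=2k^2m$ gives $\E Y^2\le Cm^2(1+k^4\Rc)$. The second rule fails to reject with probability at most $C(k^{-14}+k^{-1})=o(1)$.

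Suppose finally that $r<\e m^{-1/4}$ and $\Rc<\e k^9$. It suffices to show that
\begin{equation}\label{goal}
\E Y^*\ge2c_1\e k^2,\qquad\E(Y^*)^2\le Cm^2,
\end{equation}
since then the third rule fails to reject with probability at most $C/(Ac_1^2)$.

Fix $J$. Let $P^x$ now denote the law of $X_{J^c}$ given $X_J=x$, and let $\Rc(x)\ge0$ be the quantity $\Rc$ for this law, with the same scores $h_j$. Put
$$\Delta(x)=\|P^x-P_{J^c}\|,\qquad\Delta_j(x)=\|P^x_j-P_j\|,\quad j\notin J.$$
By (\ref{tau}) and Lemma 4, $b=b(P)\le Cr$. Resampling the coordinates in $J$ one at a time gives $\|P-\l\otimes P_{J^c}\|\le tb$, and hence $\E\Delta(X_J)\le2tb$. By (\ref{tau}) applied to $P_{J\cup\{j\}}$, we have $\E\Delta_j(X_J)\le\sum_{i\in J}\tau_{ij}$, so that $\sum_j\E\Delta_j(X_J)\le Ctr$. The triangle inequality gives
$$\e\le tb+\Delta(x)+d(P^x)+\sum_{j\notin J}\Delta_j(x),\qquad b(P^x)\le b+3\Delta(x).$$
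If $\Delta(x)\le1/(8K)$, then Lemma 4 applies to $P^x$ with the given $G_j$ and yields
$$d(P^x)\le C\big(k^{-2}\Rc(x)+k^2K^2(b+\Delta(x))\big).$$
For other $x$ this inequality is trivial. Thus
\begin{equation}\label{pin}
\Rc(x)\ge ck^2(\e-\omega(x)),\qquad\mbox{where }\ \omega\ge0,\quad\E\,\omega(X_J)\le Ck^2K^2tr=o(\e).
\end{equation}
Let $\mu_j=\E(D_j\,|\,J,X_J,X'_J)$ for $j\notin J$. Then $|\mu_j|\le2k^2\min\{1,\Delta_j(X_J)+\Delta_j(X'_J)\}$, whence $\E\sum\mu_j^2\le Ck^4tr=o(\e)$. Given $J,X_J,X'_J$, the value of $\bar D$ is determined, and the sum in $Y^*$ has conditional mean
$$\Rc(X_J)+\Rc(X_J')+\Big(\sum\mu_j\Big)^2-\sum\mu_j^2\ge\Rc(X_J)-\sum\mu_j^2.$$
Moreover, $\E\bar D^2\le C/t+C(m+\Rc)/m^2=o(\gamma^2)$, so $\P(|\bar D|\le\gamma)\to1$. Together with (\ref{pin}), this proves the first inequality in (\ref{goal}).

For the second, note that
$$|Y^*|\le\Ib(|\bar D|\le\gamma)\Big(2\Sigma^2+8k^4t^2+\sum D_j^2\Big).$$
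Hoeffding's inequality for the random indices gives
$$\P(|\bar D|\le\gamma,\ |\Sigma|>2\gamma m)\le2\exp(-t\gamma^2/(8k^4)),$$
which is smaller than any power of $1/m$. It remains to apply (\ref{fourth}) with $B=2\gamma m$ and to note that $\gamma^2\Rc=o(1)$. \done

\subsection{Least favourable alternatives to independence}

We shall reward the events on which one of many random groups of coordinates lies entirely above, or entirely below, the median. To hide the groups we need many more than $m$ of them. If the rewards were simply added, then for fixed $\e$ the law would concentrate near two corners of the cube and would be easy to detect. The function $\varphi$ below caps the total reward and stays supermodular. It is modelled on the truncated matroid rank functions of \cite{bh}.

\medskip
\n\textbf{Lemma 6.} \textsl{There is an absolute constant $\e_0>0$ such that $n^*(m,\e)\ge cm^2/(\e^2\log^4m)$ for all $m\ge2$ and $0<\e\le\e_0$.}

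\medskip
\n\textbf{Proof.} No test has the required error probabilities if some mixture of the laws $P^n$, $P\in\Tc_m(\e)$, has $\chi^2$-divergence at most $(1-\alpha-\beta)^2$ from $\l^n$. For the single law (\ref{pair}) the divergence is $(1+4\e^2)^n-1$. This settles bounded $m$, so let $m$ be large.

{\it Step 1: construction.} Put
$$L=1000,\quad k=\lceil8\log_2m\rceil,\quad N=2^k,\quad r=\frac m2+\frac mL,\quad r'=\frac m2+\frac{3m}L.$$
Let $A_1,\ldots,A_N$ be independent uniform $k$-subsets of $M=\{1,\ldots,m\}$, and write $A_J=\bigcup_{a\in J}A_a$. For $x\subset M$, let $\#(x)$ be the number of indices $a$ with $A_a\subset x$. Define
$$\varphi(x)=\max\Big\{L(|x|-r),\ \max_{|J|\le m}\big(|J|-L|A_J\setminus x|\big)\Big\}.$$
Then $\min(\#(x),m)\le\varphi(x)\le Lm$, and adding an element to $x$ changes $\varphi$ by at most $L$. The variable $\#(x)$ is binomial with mean at most $(2|x|/m)^k$, which is at most $m^{1/10}$ for $|x|\le r'$. A binomial variable with mean $\mu$ is at least $j$ with probability at most $(e\mu/j)^j$. By a union bound over $2^m$ sets, with probability $1-o(1)$,
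\begin{equation}\label{expand}
\#(x)\le m\quad\mbox{whenever}\quad|x|\le r'.
\end{equation}

We claim that (\ref{expand}) implies
\begin{equation}\label{super}
\varphi(x\cup x')+\varphi(x\cap x')\ge\varphi(x)+\varphi(x').
\end{equation}
If $\varphi(x')=L(|x'|-r)$, then $\varphi(x\cup x')\ge\varphi(x')+L|x\setminus x'|$ and $\varphi(x\cap x')\ge\varphi(x)-L|x\setminus x'|$, which gives (\ref{super}). The same argument applies with $x$ and $x'$ interchanged. Otherwise let the maxima be attained at $J$ and $J'$. Counting elementwise, we have
$$|A_{J\cup J'}\setminus(x\cup x')|+|A_{J\cap J'}\setminus(x\cap x')|\le|A_J\setminus x|+|A_{J'}\setminus x'|.$$
So (\ref{super}) follows if the inner maximum can be extended to $|J|\le2m$ without changing $\varphi$. For $m<|J|\le2m$, condition (\ref{expand}) gives $|A_J|>r'$. Therefore
$$|J|-L|A_J\setminus x|\le2m-L(r'-|x|)=L(|x|-r),$$
and the claim is proved.

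Identify a point of $I^m$ with the set $x$ of its coordinates that exceed $1/2$. For $0<\t\le\t_0=1/(8L^3)$ put
$$\Phi(x)=\varphi(x)+\varphi(M\setminus x),\qquad f=e^{\t\Phi}/Z,\qquad Z=\int e^{\t\Phi}d\l\ge1.$$
Under (\ref{expand}) the density $f$ is MTP$_2$. Its margins are uniform, because $\Phi$ is invariant under complementation.

{\it Step 2: the cap is almost never felt.} Let $|x|\le r$, and suppose that $\varphi(x)\ge\#(x)+i$ for an integer $i\ge1$. Take a maximizing $J$ and put $y=A_J\setminus x$, $s=|y|$. Then $1\le s\le m/L$ and $\#(x\cup y)-\#(x)\ge Ls+i$. For fixed $y$, this difference is binomial with mean at most $Ns(k/m)(r'/m)^{k-1}\le sm^{-1/2}$. A union bound over $y$ gives
\begin{equation}\label{excess}
\P\big(\varphi(x)\ge\#(x)+i\big)\le\sum_{s\ge1}m^sm^{-(Ls+i)/2}\le m^{-400-i/2}.
\end{equation}
Let $X$ be a uniform subset of $M$, independent of the $A_a$. Call $x$ {\it central} if $\big||x|-m/2\big|\le m/(4k)$. The set $X$ fails to be central with probability at most $2e^{-m/(8k^2)}$, and $\E\#(x)\le2$ for central $x$.

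We have $\E e^{8\t_0\varphi(X)}\le C$. On $\{|X|>r\}$ this follows from $\varphi\le Lm$ and $\P(|X|>r)\le e^{-2m/L^2}$. On $\{|X|\le r\}$ it follows from (\ref{excess}) and the bound $\E e^{\#(x)}\le e^{2\E\#(x)}$, applied separately to central and noncentral $x$.

Let $B(x)=\#(x)+\#(M\setminus x)$. This variable is binomial with $N$ trials, and its mean $\mu(x)$ is at most 4 for central $x$. Put
$$u=\frac{e^{\t\Phi}-1}\t,\qquad v=\frac{e^{\t\min(B,k)}-1}\t.$$
Then $0\le v\le u\le e^{\t_0\Phi}/\t_0$ and $v\le m^{1/4}$. In particular, $\E u^4(X)\le C$. By (\ref{excess}),
$$\P(u(X)\ne v(X))\le2e^{-m/(8k^2)}+2m^{-400}+4^k/k!\le Cm^{-400}.$$
Hence $\E\|u-v\|_2^2\le Cm^{-200}$. Here and below, norms, $\Var_\l$ and $\Cov_\l$ are taken in $x$ with the sets $A_a$ fixed.

{\it Step 3: the average alternative.} Put $\sigma_j=1$ for $j\in x$ and $\sigma_j=-1$ otherwise. Then $\mu(x)$ is the average of $\prod_{j\in A}(1+\sigma_j)+\prod_{j\in A}(1-\sigma_j)$ over all $k$-sets $A$. Expanding the products, we find that $\int\mu\,d\l=2$ and
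$$\Var_\l\,\mu=4\sum_{l\ge2,\ l\ {\rm even}}\binom kl^2\Big/\binom ml\le4\sum_{l\ge2}(k^2/m)^l\le8k^4/m^2.$$
Let $\bar v(x)$ be the expectation of $v(x)$ over the sets $A_a$. It is a function of $\mu(x)$. The derivative of this function lies between 0 and $\E e^{\t(B'+1)}$, where $B'$ is binomial with parameters $N-1$ and $\mu/N$. So the derivative is bounded for $\mu\le4$. Noncentral $x$ contribute negligibly, since $\bar v\le m^{1/4}$. Therefore
\begin{equation}\label{mean}
\Var_\l\,\bar v\le Ck^4/m^2.
\end{equation}

Replacing one of the sets $A_a$ changes $B$ on a set of measure at most $4/N$. Thus $\l(B=0)$ has variance $O(1/N)$. Its mean tends to $e^{-2}$, because $\mu(X)\to2$ in probability. Consequently, with probability at least $1/2$, the following event $\Gc$ occurs: (\ref{expand}) holds and
$$\|u-v\|_2\le m^{-2},\qquad\|u\|_2\le C,\qquad0.1\le\l(B=0)\le0.9.$$
Note that $v=0$ where $B=0$ and $v\ge1$ elsewhere. Note also that $f-1=\t(u-\int u\,d\l)/Z$, with $Z\le C$ on $\Gc$. So on $\Gc$ the density $f$ defines a law in $\Tc_m(c_2\t)$, where $c_2>0$ is absolute. Put $\e_0=c_2\t_0$ and $\t=\e/c_2$.

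{\it Step 4: the divergence.} Let primes refer to an independent copy of the system of sets. The variable $\Cov_\l(v,v')$ is a function of $2N$ independent sets, and its mean is $\Var_\l\,\bar v$. Replacing one set changes it by at most $4m^{1/2}/N$. McDiarmid's inequality \cite{mcd} and $N\ge m^8$ give
$$\P\big(\Cov_\l(v,v')>\Var_\l\,\bar v+m^{-2}\big)\le e^{-N/(16m^5)}\le e^{-m^3/16}.$$
On $\Gc\cap\Gc'$,
$$\int ff'd\l=1+\frac{\t^2\Cov_\l(u,u')}{ZZ'},\qquad\Cov_\l(u,u')\le\min\{C,\ \Cov_\l(v,v')+Cm^{-2}\}.$$
Take the mixture in which the system of sets is conditioned on $\Gc$. By (\ref{mean}), its divergence from $\l^n$ satisfies
$$1+\chi^2=\E\Big[\Big(\int ff'd\l\Big)^n\,\Big|\,\Gc\cap\Gc'\Big]\le e^{Cn\t^2k^4/m^2}+4e^{-m^3/16+Cn\t^2}.$$
If $n\t^2\le cm^2/k^4$ with $c$ small and $m$ is large, then $\chi^2\le(1-\alpha-\beta)^2$. The lemma is proved. \done

Lemmas 5 and 6 together give the main result.

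\medskip
\n\textbf{Theorem 1.} \textsl{Let $\alpha,\beta>0$ and $\alpha+\beta<1$. There are an absolute constant $\e_0>0$ and constants $c,C>0$ depending only on $\alpha,\beta$ such that, for all $m\ge2$ and $0<\e\le\e_0$,}
$$\frac{c\,m^2}{\e^2\log^4m}\le n^*(m,\e)\le\frac{C\,m^2}{\e^2\log^4m}.$$
\textsl{The upper bound is attained by a randomized rank test, which depends on $\e$ but does not require knowledge of the margins.}

\subsection{Minimax efficiency of the Spearman tests}

In this subsection $m$ is fixed. The statistics $S$ and $V$ estimate
$$a_S(P)=2^m\E\prod_{j=1}^m(1-X_j)-1,\qquad a_V(P)=\frac13\sum_{i<j}\rho_{ij}.$$
Under $H_0$, the asymptotic variances of $\sqrt nS$ and $\sqrt nV$ are (see \cite{ns}, \cite{step})
$$\sigma_S^2=(4/3)^m-m/3-1,\qquad\sigma_V^2=m(m-1)/18.$$
The next lemma shows that (\ref{pair}) is locally least favourable for both statistics.

\medskip
\n\textbf{Lemma 7.} \textsl{Let $T=S$ or $V$. The ratio $a_T(P)/d(P)$ is bounded away from zero on $\Tc_m\setminus\{\l\}$, and its lower limit as $d(P)\to0$ equals $1/2$. The ratio equals $1/2$ for the laws {\rm(\ref{pair})}.}

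\medskip
\n\textbf{Proof.} The last assertion is a direct calculation. The first follows from (\ref{tau}) and $\tau_{ij}\le\rho_{ij}$, since association gives $a_S\ge\rho_{ij}/3$ for every pair. It remains to show that the lower limit is at least $1/2$. Write $d=d(P)$.

If $(X_i,X_j)$ has the distribution function $xy+\Omega(x,y)$, then $\tau_{ij}=\frac23\rho_{ij}+4\int\Omega\,d\Omega\le\frac23\rho_{ij}+8d^2$. By (\ref{tau}), $a_V\ge d/2-2m^2d^2$. This settles the case $T=V$.

For $T=S$, put $\psi_l(z)=\prod_{j\le l}2(1-z_j)$, and fix $l<m$ and $0<\eta<1$. We claim that there is $\delta>0$ such that
\begin{equation}\label{gap}
\E_\nu(\psi_l\,|\,A^c)-\E_\nu(\psi_l\,|\,A)\ge1-\eta
\end{equation}
for all regular MTP$_2$ laws $\nu$ on $I^l$ with $\|\nu-\l\|\le\delta$ and all increasing sets $A$ with $0<\nu(A)<1$. It suffices to consider sequences along which $\nu\to\l$ and $\l(A)\to a$.

The function $\psi_l$ is the density of the coordinatewise minimum of two independent uniform vectors. Hence $\int_A\psi_l\,d\l\le\l(A)^2$, which gives (\ref{gap}) eventually if $0<a<1$. If $a=0$, then $\psi_l\le2^l\l(A)\to0$ on $A$, while $\E_\nu(\psi_l\,|\,A^c)\to1$. If $a=1$, then $\E_\nu(\psi_l\,|\,A)\to1$, and every point of $A^c$ has a coordinate not exceeding $y=\l(A^c)^{1/l}\to0$. So $A^c$ is covered by the disjoint boxes $B_j=\{z_i>y\mbox{ for }i<j,\ z_j\le y\}$. Using association on boxes twice, we get, whenever $\nu(A^c\cap B_j)>0$,
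$$\E_\nu(\psi_l\,|\,A^c\cap B_j)\ge\E_\nu(\psi_l\,|\,B_j)\ge2(1-y)\,\E_\nu\Big(\prod_{i\ne j}2(1-z_i)\,\Big|\,z_i>y,\ i<j\Big)\to2.$$
This proves (\ref{gap}).

Let $\nu$ be as in (\ref{gap}), and let $\nu'$ have a bounded monotone density $g$ with respect to $\nu$. Integrating (\ref{gap}) over the level sets of $g$ gives
$$|\E_{\nu'}\psi_l-\E_\nu\psi_l|\ge(1-\eta)\int\nu(g>u)\,\nu(g\le u)\,du\ge(1-\eta)\|\nu'-\nu\|.$$
Now let $P$ be regular, and let $P^x$ be the law of $(X_1,\ldots,X_l)$ given $X_{l+1}=x$. The set of $x$ with $\|P^x-\l\|>\delta$ has measure at most $d/\delta$. The last inequality applies to $P^x$ and $P^{x'}$ unless both $x$ and $x'$ lie in this set. Since $\E_{P^x}\psi_l$ decreases in $x$,
$$\|P_{\{1,\ldots,l+1\}}-P_{\{1,\ldots,l\}}\otimes\l\|\le\iint\|P^x-P^{x'}\|\,dx\,dx'\le\frac{2\,\E(1-2X_{l+1})\psi_l(X)}{1-\eta}+\frac{d^2}{\delta^2}.$$
We have $(1-2z_{l+1})\psi_l=\psi_{l+1}-\psi_l$. Summing over $l$, with a common $\delta$, we obtain $d\le2a_S/(1-\eta)+md^2/\delta^2$. This inequality extends to all of $\Tc_m$ by approximation, and $\eta$ is arbitrary. \done

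\n\textbf{Theorem 2.} \textsl{Let $m\ge2$ be fixed and let $z=z_\alpha+z_\beta$, where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. Then}
\begin{gather*}
\lim_{\e\to0}\e^2n_S(m,\e)=\lim_{\e\to0}\e^2n_W(m,\e)=4z^2\big((4/3)^m-m/3-1\big),\\
\lim_{\e\to0}\e^2n_V(m,\e)=\tfrac29z^2m(m-1).
\end{gather*}
\textsl{Consequently, up to factors depending only on $\alpha$ and $\beta$, the lower and upper limits of the minimax efficiency $n^*/n_T$ as $\e\to0$ are both of order}
$$\frac1{\log^4m}\quad\mbox{\textsl{for }}T=V,\qquad\qquad\frac{m^2(3/4)^m}{\log^4m}\quad\mbox{\textsl{for }}T=S,W.$$

\n\textbf{Proof.} The reflection $x\mapsto{\bf1}-x$ preserves $\Tc_m(\e)$ and interchanges $S$ and $W$, so let $T=S$ or $V$. Writing the ranks as sums of indicators shows that $T$ differs by $O(1/n)$ from a $U$-statistic with a fixed bounded kernel and mean $a_T(P)$. Its variance is $O(1/n)$ uniformly in $P$, and its H\'ajek projection depends continuously on $P$ in total variation. By Lindeberg's theorem, $\sqrt n(T-a_T(P))$ converges in law to ${\cal N}(0,\sigma_T^2)$ along every sequence with $n\to\infty$ and $d(P)\to0$. In particular, the critical value is $(z_\alpha+o(1))\sigma_T/\sqrt n$.

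If $A<4z^2\sigma_T^2$ and $n=\lfloor A/\e^2\rfloor$, then the limiting power against (\ref{pair}) is less than $1-\beta$. Conversely, let $A>4z^2\sigma_T^2$, and take any sequence with $\e\to0$, $n\ge A/\e^2$ and $P\in\Tc_m(\e)$. Along a subsequence, either $d(P)$ stays away from zero or $d(P)\to0$. In the first case the power tends to one, by Lemma 7. In the second case Lemma 7 gives $\liminf\sqrt n\,a_T(P)\ge\sqrt A/2>z\sigma_T$, so the power eventually exceeds $1-\beta$. Thus $\e^2n_T\to4z^2\sigma_T^2$. The last assertion follows from Theorem 1. \done

\subsection{Examples}

\n\textbf{Example 1.} By Theorem 2, the worst-case relative efficiency of the product statistics with respect to $V$ is
$$\lim_{\e\to0}\frac{n_V(m,\e)}{n_S(m,\e)}=\frac{m(m-1)}{18\big((4/3)^m-m/3-1\big)}.$$
This is the Pitman efficiency of $S$ found in \cite[Example 2]{ns} for the Farlie--Gumbel--Morgenstern family. So the values $0.900$, $0.806$, $0.718$ obtained there for $m=3,4,5$ also compare the guaranteed performance of the tests over the whole MTP$_2$ class.

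\medskip
\n\textbf{Example 2.} Total positivity cannot be replaced by the condition $\Omega_m\ge0$ of \cite{ns}, even for $m=2$. Let $r_l(x)$ equal $1$ or $-1$ according as the $l$th binary digit of $x$ is 1 or 0. For $\e<1/2$ consider the densities
$$f_l(x)=1+2\e\,r_1(x_1)\,r_l(x_2),\qquad l=1,2,\ldots$$
They have uniform margins and lie at distance $\e$ from independence. Their dependence functions are nonnegative, because $\int_0^xr_l\le0$ for all $x$ and $l$. The $r_l$ are orthonormal, so the uniform mixture of the $n$-fold products over $l\le L$ has $\chi^2$-divergence $((1+4\e^2)^n-1)/L$ from $\l^n$. This tends to zero as $L\to\infty$. Hence, for every $n$, the worst-case power of every test over these alternatives is at most its level.

\begin{thebibliography}{99}

\bibitem{adk} J. Acharya, C. Daskalakis, G. Kamath, Optimal testing for properties of distributions, arXiv:1507.05952.

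\bibitem{acs} M. Adamaszek, A. Czumaj, C. Sohler, Testing monotone continuous distributions on high-dimensional real cubes, Proc. 21st ACM--SIAM SODA (2010).

\bibitem{bh} M.-F. Balcan, N. J. A. Harvey, Submodular functions: learnability, structure, and optimization, SIAM J. Comput. 47 (2018), 703--754.

\bibitem{cg} P. Cap\'era\`a, C. Genest, Spearman's $\rho$ is larger than Kendall's $\tau$ for positively dependent random variables, J. Nonparametr. Statist. 2 (1993), 183--194.

\bibitem{cel} D. Cordero-Erausquin, M. Ledoux, Hypercontractive measures, Talagrand's inequality, and influences, arXiv:1105.4533.

\bibitem{ddk} C. Daskalakis, N. Dikkala, G. Kamath, Testing Ising models, arXiv:1612.03147.

\bibitem{gg} B. T. Graham, G. R. Grimmett, Influence and sharp-threshold theorems for monotonic measures, Ann. Probab. 34 (2006), 1726--1745.

\bibitem{joe} H. Joe, Multivariate concordance, J. Multivariate Anal. 35 (1990), 12--30.

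\bibitem{kkl} J. Kahn, G. Kalai, N. Linial, The influence of variables on Boolean functions, Proc. 29th IEEE FOCS (1988), 68--80.

\bibitem{kr} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, J. Multivariate Anal. 10 (1980), 467--498.

\bibitem{keller} N. Keller, On the influences of variables on Boolean functions in product spaces, Combin. Probab. Comput. 20 (2011), 83--102.

\bibitem{mcd} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148--188.

\bibitem{ns} A. Nazarov, N. Stepanova, On asymptotic efficiency of multivariate version of Spearman's rho, arXiv:0906.1059.

\bibitem{newman} C. M. Newman, Normal fluctuations and the FKG inequalities, Comm. Math. Phys. 74 (1980), 119--128.

\bibitem{quessy} J.-F. Quessy, Theoretical efficiency comparisons of independence tests based on multivariate versions of Spearman's rho, Metrika 70 (2009), 315--338.

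\bibitem{rs} R. Rubinfeld, R. A. Servedio, Testing monotone high-dimensional distributions, Random Structures Algorithms 34 (2009), 24--44.

\bibitem{step} N. A. Stepanova, Multivariate rank tests for independence and their asymptotic efficiency, Math. Methods Statist. 12 (2003), 197--217.

\bibitem{tal} M. Talagrand, On Russo's approximate zero-one law, Ann. Probab. 22 (1994), 1576--1587.

\bibitem{tanguy} K. Tanguy, Talagrand inequality at second order and application to Boolean analysis, arXiv:1801.08931.

\end{thebibliography}

\end{document}
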